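\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ct}{{\rm ct}}

\begin{document}

\title{Non-Hermitian Pair Correlations and the Calogero--Sutherland Ground State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a non-Hermitian matrix ensemble which is defined for every $\beta>0$. At $\beta=1,2,4$ its eigenvalues are those of complex symmetric, Ginibre and complex self-dual Gaussian matrices. We prove that, at maximal non-Hermiticity, its bulk pair correlation is an elementary integral transform of the pair correlation in the ground state of the one-dimensional Calogero--Sutherland model with the same $\beta$. This follows from an identity, exact at every matrix size, between a spherical version of the ensemble and the circular $\beta$-ensemble. As a consequence, the pair correlation vanishes at short distance $r$ as $r^2$ for $\beta>1$, as $r^2\ln(1/r)$ for $\beta=1$ and as $r^{2\beta}$ for $\beta<1$, with explicit constants. At density $1/\pi$ its connected part has the tail $8(\beta-2)/(\beta^2r^6)$.
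\end{abstract}

\maketitle

Random non-Hermitian matrices are the standard model for the spectra of dissipative chaotic systems \cite{gh}. Away from edges and symmetry axes, such spectra are believed to fall into three classes \cite{hkku}. These are represented by complex symmetric, unrestricted complex and complex self-dual Gaussian matrices, and are labelled by $\beta=1,2,4$. The class $\beta=2$ is the Ginibre ensemble, whose correlations are determinants \cite{gin}. The other two are not Coulomb gases, and their correlations are much harder to obtain.

The three Hermitian classes belong to a single family with a continuous parameter $\beta$, the ground states of the Calogero--Sutherland (CS) model \cite{suth,de}. Shukla \cite{ps} proposed that non-Hermitian level correlations should also be computable from the particle correlations of a CS system. She wrote down an evolution equation of CS type for the eigenvalue density, but left the calculation of the correlations open. Xiao, Chen and Ryu \cite{xcr} recently identified the joint densities at $\beta=1,4$ with Calogero scattering states, and suggested that an ensemble should exist for all $\beta$. From WKB and random-phase approximations they predicted an $r^{-6}$ tail in the pair correlation. The classical values of $\beta$ are treated by replicas in a companion work announced in \cite{xcr}; see also \cite{fyo}. Other notions of a non-Hermitian $\beta$-ensemble are discussed in \cite{mt}.

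In this paper we carry out the proposal of \cite{ps} for the pair correlation, for every real $\beta>0$, in the rotationally invariant (maximally non-Hermitian) ensemble. Let $h_\beta$ be the pair correlation of the CS ground state on the line at density $1/2\pi$, that is, of the ${\rm Sine}_\beta$ process. Let $g_\beta$ be the bulk pair correlation of the complex eigenvalues at density $1/\pi$. We prove that
\begin{equation}\label{main}
g_\beta(r)=\frac{\dd^2}{\dd x^2}\int_{-\infty}^{\infty}\frac{x^3}{x^2+\theta^2}\,h_\beta(\theta)\,\frac{\dd\theta}{2\pi}\,\bigg|_{x=r^2}.
\end{equation}
The relevant CS system is thus the usual one-dimensional one, rather than the planar one considered in \cite{ps}. We claim no priority for the formulas at $\beta=1,2,4$. Our contribution is that the relation holds for all $\beta$, and that it comes from an exact identity at finite matrix size.

Several tools are borrowed. The Hessenberg recursion and its interpretation as an urn are due to Krishnapur and Vir\'ag \cite{kv}, and our spherical ensemble reduces at $\beta=2$ to that of \cite{kri}. For even $\beta$, the determinant weight used below is the ground state of the quantum Hall matrix model \cite{poly}. Its relation to the Calogero operators is due to Etingof and Ginzburg \cite{eg}. At $\beta=2$, relations between moments of non-Hermitian and unitary characteristic polynomials appear in \cite{fk}.

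\medskip
We now define the ensembles. Put $k=\beta/2$, and let $\Gamma_a$ denote the gamma law of shape $a$ and scale one. Consider the $N\times N$ matrices
\begin{equation}\label{model}
H_N=\begin{pmatrix}*&c_1&&\\ *&*&\ddots&\\ \vdots&&\ddots&c_{N-1}\\ *&\cdots&\cdots&*\end{pmatrix},\qquad
B_N=\begin{pmatrix}b_1&&&\\ *&b_2&&\\ \vdots&\ddots&\ddots&\\ *&\cdots&*&b_N\end{pmatrix}.
\end{equation}
All entries are independent, blanks are zero, and each $*$ is a standard complex Gaussian. The positive entries have the laws $c_n^2\sim\Gamma_{kn}$ and $b_n^2\sim\Gamma_{k(N-n)+1}$.

The \emph{planar ensemble} is the spectrum of $H_N$. Proposition~\ref{ident} shows that it reproduces the three classes. The \emph{spherical ensemble} is the set of roots of $P(z)=\det(zB_N-H_N)$, projected stereographically to points ${\bf n}_1,\dots,{\bf n}_N$ of the unit sphere. We write
\[
Q(z)=\frac{|P(z)|^2}{(1+|z|^2)^N},\qquad Q(\infty)=|\det B_N|^2 .
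\]

On the CS side, let $u_j=e^{i\theta_j}$, $1\le j\le N$, have density proportional to $\prod_{i<j}|u_i-u_j|^\beta$. This is the circular $\beta$-ensemble, the squared CS ground state on a ring. Define
\[
F_N(\rho)=\sum_{n\ge1}\frac{\rho^n}{n^2}\,\E\Big|\sum_ju_j^n\Big|^2,\qquad
K_N=\frac1{N^2}\sum_{n\ge1}\E\Big|\sum_ju_j^n\Big|^2\,\delta_{n/N}.
\]
Let $h_N(\theta)\,\dd\theta/2\pi$ be the mean counting measure of the differences $N(\theta_j-\theta_1)\in(-\pi N,\pi N]$, $j\ne1$. By Lemma~\ref{cs} below, $h_N$ and $K_N$ have vague limits $h_\beta$ and $K_\beta$. The measure $K_\beta$ is the usual form factor; for instance $K_2(\dd u)=\min(u,1)\,\dd u$.

\begin{theorem}\label{dual}
Let $\beta>0$ and $N\ge1$. Let $z,w$ be points of the Riemann sphere at angle $\vartheta$, and put $\rho=\cos^2(\vartheta/2)$. For all complex $s,t$ with nonnegative real parts,
\begin{equation}\label{duality}
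\frac{\E\,Q(z)^sQ(w)^t}{\E\,Q(z)^s\;\E\,Q(w)^t}=\E\prod_{j=1}^N(1-\sqrt\rho\,u_j)^s(1-\sqrt\rho\,\bar u_j)^t .
\end{equation}
With respect to the uniform probability measure in each variable, the two-point density of the spherical ensemble is
\begin{equation}\label{finite}
N^2+\mathcal D^2F_N(\rho),\qquad \mathcal D=\partial_\rho\,\rho(1-\rho)\,\partial_\rho .
\end{equation}
With $\psi=\Gamma'/\Gamma$, its mean Coulomb energy is
\begin{equation}\label{energy}
\E\sum_{i\ne j}\ln\frac1{|{\bf n}_i-{\bf n}_j|}=\Big(\frac12-\ln2\Big)N(N-1)-\frac N2\big[\psi(kN+1)-\psi(k+1)\big].
\end{equation}
\end{theorem}

\begin{theorem}\label{bulk}
Fix $\beta>0$ and $0<\eta<1$, and let $z_*=z_*(N)$ satisfy $|z_*|^2\le\eta kN$. Let $z_i$ be the eigenvalues of $H_N$, and put $\zeta_i=(z_i-z_*)/\sqrt k$. For continuous compactly supported $f$ and $\varphi$, as $N\to\infty$,
\[
\E\sum_if(\zeta_i)\to\frac1\pi\int f,\qquad
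\E\sum_{i\ne j}\varphi(\zeta_i,\zeta_j)\to\frac1{\pi^2}\iint\varphi(\zeta,\zeta')\,g_\beta(|\zeta-\zeta'|)\,\dd^2\zeta\,\dd^2\zeta' ,
\]
where $g_\beta$ is given by \eqref{main}. Equivalently,
\begin{equation}\label{main2}
g_\beta(r)=1+\frac{\dd^2}{\dd x^2}\Big[x^2\int_0^\infty e^{-xu}K_\beta(\dd u)\Big]_{x=r^2}.
\end{equation}
\end{theorem}

To state the consequences, define the structure factor by
\[
S_\beta(q)=1+\frac1\pi\int\big(g_\beta(|\zeta|)-1\big)e^{iq\,{\rm Re}\,\zeta}\,\dd^2\zeta .
\]
Let $\Sigma_\beta^2(R)$ be the limiting variance of the number of $\zeta_i$ in a disc of radius $R$, and put
\[
A_\beta=\frac{k^{2k}\,\Gamma(k+1)^3}{\Gamma(2k+1)\Gamma(3k+1)} .
\]

\begin{theorem}\label{asym}
Fix $\beta>0$. As $r\to0$,
\begin{equation}\label{short}
g_\beta(r)\sim
\begin{cases}
\dfrac{\beta}{2(\beta-1)}\,r^2,&\beta>1,\\[2mm]
r^2\ln(1/r),&\beta=1,\\[1mm]
\dfrac{(\beta+1)(\beta+2)}{2\cos(\pi\beta/2)}\,A_\beta\,r^{2\beta},&\beta<1 .
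\end{cases}
\end{equation}
As $r,R\to\infty$,
\begin{equation}\label{long}
g_\beta(r)=1+\frac{8(\beta-2)}{\beta^2r^6}+O(r^{-8}),\qquad
\Sigma_\beta^2(R)\sim\frac R{4\sqrt\pi}\int_0^\infty\frac{K_\beta(\dd u)}{u^{3/2}} .
\end{equation}
For $q>0$,
\begin{equation}\label{sq}
S_\beta(q)=\frac{q^4}{16}\int_0^\infty e^{-q^2/4u}\,\frac{K_\beta(\dd u)}{u^3},
\end{equation}
and $S_\beta(q)=\frac{q^2}{2\beta}+\frac{\beta-2}{4\beta^2}\,q^4\ln\frac1q+O(q^4)$ as $q\to0$.
\end{theorem}

At $\beta=1$ and $4$ the tails are $-8/r^6$ and $1/r^6$. These, and the expansion of $S_\beta$ after a change of units, are the predictions (17) and (18) of \cite{xcr}.

\medskip
The connection with the CS model becomes visible when \eqref{model} is written in invariant form. Let $e$ be the last basis vector, let $\|\cdot\|$ be the Hilbert--Schmidt norm, and put
\[
D(Z)=\det(e,Ze,\dots,Z^{N-1}e),\qquad D(A,B)=(\det B)^{N-1}D(AB^{-1}).
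\]
On unrestricted complex matrices, consider the weights
\begin{equation}\label{weights}
|D(Z)|^{2k-2}e^{-\|Z\|^2}\qquad\text{and}\qquad |D(A,B)|^{2k-2}e^{-\|A\|^2-\|B\|^2}.
\end{equation}

Householder conjugations fixing $e$ bring $Z$ to the shape of $H_N$. They rotate one vector of $\mathbb C^n$ for each $n<N$, so the Jacobian is proportional to $\prod c_n^{2n-1}$. In this shape $|D(Z)|=\prod c_n^n$. Hence the first weight gives the spectrum of $H_N$.

For the second weight, put $Z=AB^{-1}$, which gives a factor $|\det B|^{2N}$. Reduce $Z$ as before, multiplying $B$ on the left by the same unitary. Then make $B$ lower triangular by a unitary on the right, with Jacobian $\prod b_n^{2(N-n)+1}$. Finally return to $A=ZB$. This matrix has the shape of $H_N$ with $c_n=Z_{n,n+1}b_{n+1}$, and
\[
\dd A=\prod_nb_n^{2(N-n+1)}\prod_{n>1}b_n\;\dd Z .
\]
The total Jacobian is $\prod c_n^{2n-1}\prod b_n^{2(N-n)+1}$, and $|D(A,B)|=\prod c_n^n\prod b_n^{N-n}$. So under the second weight, $\det(zB-A)$ has the law of $P(z)$ up to a constant phase.

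Since ${\rm adj}(zB-A)=(\det B)B^{-1}{\rm adj}(z-Z)$, the function $D(A,B)$ is, up to sign, the determinant of the coefficients of the vector polynomial ${\rm adj}(zB-A)e$. It is therefore a polynomial. It is invariant when $SL_2(\mathbb C)$ acts linearly on the pair $(A,B)$, because this group acts with determinant one on binary forms of degree $N-1$. Taking $SU(2)$, we see that \emph{the law of the field $Q$ is invariant under rotations of the sphere}. In particular,
\begin{equation}\label{G}
\E\,Q(z)^s=\E\prod_nb_n^{2s}=\prod_{n=0}^{N-1}\frac{\Gamma(kn+1+s)}{\Gamma(kn+1)}=:G(s).
\end{equation}

In the reduced coordinates, $k$ enters only through the powers $c_n^{2kn-1}$ and $b_n^{2k(N-n)+1}$. Integrals of polynomially bounded functions against \eqref{weights} are thus analytic in ${\rm Re}\,k>0$. We may therefore integrate by parts for large real $k$, when $|D|^{2k-2}$ has as many derivatives as needed, and continue the resulting identity to all $k>0$. We do so without further comment.

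All derivatives below are holomorphic (Wirtinger) derivatives, with $\partial_i=\partial/\partial z_i$ and $\partial_{ij}=\partial/\partial Z_{ij}$. On matrices, let
\[
\Box=\sum_{i,j}\partial_{ij}\partial_{ji},\qquad E_{ij}=\sum_lZ_{jl}\partial_{il},\qquad \Omega=\sum_{i,j}E_{ij}E_{ji}.
\]
On eigenvalues, let
\[
L=\sum_i\partial_i^2+\beta\sum_{i\ne j}\frac1{z_i-z_j}\,\partial_i,\qquad
J=\sum_iz_i^2\partial_i^2+\beta\sum_{i\ne j}\frac{z_i^2}{z_i-z_j}\,\partial_i .
\]
These are the rational and trigonometric CS operators. The next lemma is the second-order case of the twisted radial part formula of \cite{eg}, together with its trigonometric analogue.

\begin{lemma}\label{radial}
Let $f$ be a smooth symmetric function of the eigenvalues of $Z$. Where the spectrum is simple and $D\ne0$,
\[
\Box\big(|D|^{2k-2}f\big)=|D|^{2k-2}Lf,\qquad
\Omega\big(|D|^{2k-2}f\big)=|D|^{2k-2}\Big(J+a_1\sum_iz_i\partial_i+a_0\Big)f,
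\]
with real constants $a_0,a_1$.
\end{lemma}

\begin{proof}
Both matrix operators commute with conjugation. A conjugation turns $D$ into a constant times the same determinant with another vector $v$ in place of $e$. So we may compute at $Z={\rm diag}(z)$, with all $v_i\ne0$. The factor $\bar D^{k-1}$ is inert.

If the rows of $S$ are left eigenvectors of $Z$, then $D=\pm\Delta\prod_l(Sv)_l/\det S$, where $\Delta=\prod_{i<j}(z_i-z_j)$. Put $Z_{ij}=x$, $Z_{ji}=y$ and $\delta=z_i-z_j$. To second order, $z_i$ and $z_j$ move by $\pm xy/\delta$, and the relevant block of $S$ has rows $(1,x/\delta)$ and $(-y/\delta,1)$. So $D/\Delta$ is multiplied by
\[
\Big(1+\frac{xv_j}{\delta v_i}\Big)\Big(1-\frac{yv_i}{\delta v_j}\Big)\Big(1+\frac{xy}{\delta^2}\Big)^{-1}.
\]
It follows that, on $\Delta^{k-1}f$, the operator $\partial_{ii}$ acts as $\partial_i$, and $\partial_{ij}\partial_{ji}$ acts for $i\neq j$ as
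\[
\frac{\partial_i-\partial_j}{z_i-z_j}-\frac{k(k-1)}{(z_i-z_j)^2}.
\]
At a diagonal matrix, $\Omega=\sum z_iz_j\partial_{ij}\partial_{ji}+N\sum z_i\partial_{ii}$.

Moving $\Delta^{k-1}$ to the left gives the stated derivative terms. The remaining term is a symmetric rational function, homogeneous of degree $-2$ for $\Box$ and $0$ for $\Omega$. Its double pole at $z_i=z_j$ has coefficient proportional to $2(k-1)(k-2)+4(k-1)-2k(k-1)=0$, and symmetry excludes a simple pole. So it is a polynomial, hence zero for $\Box$ and constant for $\Omega$.
\end{proof}

We can now identify the ensemble. Take the real symmetric, Hermitian or quaternion Hermitian matrices, with a basis orthonormal for the form $\sum z_i^2$, counting Kramers pairs once. The three non-Hermitian Gaussian classes are obtained by letting the coordinates $x_a$ be independent standard \emph{complex} Gaussians. For unrestricted matrices and $|\tau|<1$, let $W_\tau$ be the Gaussian density with $\E|x_a|^2=1$ and $\E x_a^2=\tau\in\mathbb R$. Let $\mathcal P_\tau$ be the eigenvalue law under $|D|^{2k-2}W_\tau$, so that $\mathcal P_0$ is the planar ensemble.

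\begin{proposition}\label{ident}
For $\beta=1,2,4$, the planar ensemble is the eigenvalue law of the corresponding Gaussian class. For every $\beta>0$, weakly on the set of distinct eigenvalues,
\begin{equation}\label{evol}
\frac{\partial\mathcal P_\tau}{\partial\tau}=\frac12\sum_i\partial_i\Big(\partial_i-\sum_{j\ne i}\frac\beta{z_i-z_j}\Big)\mathcal P_\tau+{\rm c.c.}
\end{equation}
\end{proposition}

Equation \eqref{evol} is Eq.~(6) of \cite{ps} with $\gamma=0$ and $Y=-\tau/4$, except that the coefficient of $\ln|\Delta_N|$ there must be read as $2\beta$.

\begin{proof}
We have $\partial_\tau W_\tau=\frac12(\Box+\bar\Box)W_\tau$. Integrate this against $|D|^{2k-2}f$ and use Lemma~\ref{radial}. The choice $f=1$ shows that the normalization does not depend on $\tau$, and test functions $f$ give \eqref{evol}.

In each of the three classes, $\Box=\sum_a\partial_{x_a}^2$ acts as $L$ on symmetric polynomials of the eigenvalues. For real $x_a$ this is Dyson's formula \cite{dys}, and it is a polynomial identity. Let $p$ be a real homogeneous symmetric polynomial of degree $d$, regarded also as a polynomial in the $x_a$. Following \cite{heck}, we have $p(\partial_x)=\frac1{d!}({\rm ad}\frac12\Box)^dp$, and we put $L_p=\frac1{d!}({\rm ad}\frac12L)^dp$. Gaussian integration by parts gives
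\[
\E\,f\bar p=\E\,L_pf
\]
for symmetric polynomials $f$. By Lemma~\ref{radial}, the same holds in the planar ensemble. If $f$ is homogeneous of degree $d$, then $L_pf$ is a constant. If it is homogeneous of another degree, $\E f\bar p=0$ by rotation invariance. So the two laws have the same mixed moments.

By homogeneity, each spectrum is a bounded random spectrum times an independent radius whose square is gamma distributed. For $a<a'$, a $\Gamma_a$ variable is a $\Gamma_{a'}$ variable times an independent beta variable. We may therefore use the same radius for both spectra. The elementary symmetric functions of the two bounded factors then have equal mixed moments, and hence equal laws.
\end{proof}

\medskip
We turn to the exact identity. Its proof uses the Jack polynomials $C_\lambda$ in $N$ variables with parameter $1/k$, normalized by $\sum_{|\lambda|=n}C_\lambda=(\sum z_i)^n$. For a box $(i,j)$, let $\ct(i,j)=j-1-k(i-1)$. Put $[a]_\lambda=\prod_{\square\in\lambda}(a+\ct(\square))$ and $\kappa=k(N-1)+1$. The following facts are standard \cite{jack}.

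First, $C_\lambda$ is an eigenfunction of $J$ with eigenvalue $2\sum_{\square\in\lambda}(\ct(\square)+k(N-1))$. Next, let $L_-=\sum\partial_i$ and $L_+=\sum(d\,z_i-z_i^2\partial_i)$, where $d$ is a parameter. Then
\begin{equation}\label{pieri}
L_-\frac{C_\lambda}{C_\lambda(1^N)}=\sum_\mu\binom\lambda\mu\frac{C_\mu}{C_\mu(1^N)},\qquad
L_+C_\mu=\sum_\lambda\frac{d-\ct(\lambda/\mu)}{|\lambda|}\binom\lambda\mu C_\lambda .
\end{equation}
In both sums $\lambda/\mu$ is a single box, and the generalized binomial coefficients are positive. The binomial theorem and the orthogonality on the circle read
\begin{equation}\label{binom}
\prod_i(1-z_i)^t=\sum_\lambda\frac{[-t]_\lambda}{|\lambda|!}C_\lambda(z),\qquad
\E\,C_\lambda(u)\overline{C_\mu(u)}=\delta_{\lambda\mu}\frac{|\lambda|!\,C_\lambda(1^N)}{[\kappa]_\lambda}.
\end{equation}
Finally, for an integer $t\ge0$ let
\[
\mathcal F_t(b;c;x)=\sum_{\lambda_1\le t}\frac{[-t]_\lambda[b]_\lambda}{[c]_\lambda}\,\frac{C_\lambda(1^N)}{|\lambda|!}\,x^{|\lambda|}.
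\]
This is a terminating hypergeometric function ${}_2F_1$. As rational functions of $b$ and $c$,
\begin{equation}\label{hyp}
\begin{aligned}
\mathcal F_t(b;c;x)&=(1-x)^{Nt}\,\mathcal F_t\big(c-b;c;x/(x-1)\big),\\
\mathcal F_t(b;c;x)&=\mathcal F_t(b;c;1)\,\mathcal F_t(b;\,b-t+\kappa-c;\,1-x).
\end{aligned}
\end{equation}
We also use the Morris integral, $\E\prod_j(1-u_j)^s(1-\bar u_j)^t=G(s+t)/(G(s)G(t))$.

\begin{proof}[Proof of Theorem~\ref{dual}]
\emph{Step 1: an inner product.} Fix an integer $d\ge0$. The $C_\lambda$ with $\lambda_1\le d$ span the symmetric polynomials of degree at most $d$ in each variable. For such an $f$, evaluated at the spectrum of $AB^{-1}$, the function $(\det B)^df$ is a polynomial in the coefficients of $\det(zB-A)$. Using the second weight in \eqref{weights}, define
\[
\langle f,g\rangle=\E\,|\det B|^{2d}f\bar g .
\]

We first show that $J$ is symmetric and that $L_+$ is the adjoint of $L_-$. Write $W=e^{-\|A\|^2-\|B\|^2}$ and $\Phi=|D(A,B)|^{2k-2}|\det B|^{2d}f\bar g$. At fixed $B$ we have $E_{ij}=\sum_lA_{jl}\,\partial/\partial A_{il}$. Integration by parts gives $\int WE_{ij}\Phi=\int W\bar E_{ji}\Phi$, and likewise with a derivative of $\Phi$ in place of $\Phi$. Taking the trace shows that $\sum z_i\partial_i$ is symmetric. Applying the relation twice gives $\int W\Omega\Phi=\int W\bar\Omega\Phi$. By Lemma~\ref{radial}, $J$ is symmetric.

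In the same way, the vector fields $\sum B_{il}\,\partial/\partial A_{il}$ and $\sum\bar A_{il}\,\partial/\partial\bar B_{il}$ give equal integrals when applied to $\Phi$. Both annihilate $|D(A,B)|$, by $SL_2$ invariance. The shift $A\to A+\epsilon B$ sends $z_i$ to $z_i+\epsilon$. The shift $B\to B+\epsilon A$ sends $z_i$ to $z_i/(1+\epsilon z_i)$ and multiplies $\det B$ by $\prod(1+\epsilon z_i)$. Hence $\langle L_-f,g\rangle=\langle f,L_+g\rangle$.

These two properties determine the form from $\langle1,1\rangle=G(d)$. Indeed, the boxes that can be added to $\mu$ have distinct contents, and $d-\ct(\square)>0$ for all boxes in the first $d$ columns. So by \eqref{pieri}, every $C_\lambda$ with $0<\lambda_1\le d$ equals $p(J)L_+C_\mu$ for a real polynomial $p$ and a partition $\mu$ with one box fewer. Then
\[
\langle C_\lambda,g\rangle=\langle C_\mu,L_-p(J)g\rangle .
\]
This gives $\langle C_\lambda,1\rangle=0$, and determines all other values by induction on $|\lambda|$.

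By \eqref{pieri}, the diagonal form on the right of the next equation has both properties. Therefore
\begin{equation}\label{norm}
\langle C_\lambda,C_\mu\rangle=\delta_{\lambda\mu}\,G(d)\,\frac{(-1)^{|\lambda|}\,|\lambda|!\,C_\lambda(1^N)}{[-d]_\lambda}.
\end{equation}

\emph{Step 2: integer exponents.} By rotation invariance take $z=\infty$ and $w>0$, so that $\rho=w^2/(1+w^2)$. The cases $\rho=0,1$ will follow by continuity. Let $s,t\ge0$ be integers, $d=s+t$ and $f=\prod(w-z_i)^t$. By \eqref{binom} and \eqref{norm},
\[
\E\,Q(\infty)^sQ(w)^t=\frac{\langle f,f\rangle}{(1+w^2)^{Nt}}=G(d)\,\rho^{Nt}\,\mathcal F_t(-t;-d;1-1/\rho).
\]
By \eqref{hyp} this equals
\[
G(d)\,\mathcal F_t(-s;-d;1-\rho)=G(d)\,\frac{\mathcal F_t(-s;\kappa;\rho)}{\mathcal F_t(-s;\kappa;1)} .
\]
By \eqref{binom}, $\mathcal F_t(-s;\kappa;\rho)$ is the right side of \eqref{duality}. Its value at $\rho=1$ is the Morris integral. This proves \eqref{duality} for integer exponents.

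\emph{Step 3: complex exponents.} The moments grow too fast for Carlson's theorem to apply directly, so we remove the radial part. The variable $\mathcal R^2=\|A\|^2+\|B\|^2$ has a law $\Gamma_a$ and is independent of $(A,B)/\mathcal R$. Also $Q\le\mathcal R^{2N}$. Hence
\[
\E\,Q(\infty)^sQ(w)^t\big/\Gamma(a+Ns+Nt)
\]
is bounded for ${\rm Re}\,s,{\rm Re}\,t\ge0$.

For fixed $t$, the multiplication formula and Stirling's formula show that $G(s)/\Gamma(a+Ns+Nt)$ grows at most polynomially in ${\rm Re}\,s\ge0$. The right side of \eqref{duality} has exponential type at most $N|\ln(1-\sqrt\rho)|$ in each variable, which is less than $\pi$ for small $\rho$. Multiply \eqref{duality} by $G(s)G(t)/\Gamma(a+Ns+Nt)$ and apply Carlson's theorem, first in $s$ and then in $t$. This proves \eqref{duality} for small $\rho$.

Both sides are real analytic in $w>0$. For the right side this is clear. For the left side, substitute $A\to A+wB$, which preserves $D(A,B)$. Apart from the factor $(1+w^2)^{-Nt}$, the parameter $w$ then appears only in the quadratic form in the exponent. The real part of this form stays positive definite for complex $w$ near the real axis. So \eqref{duality} holds for all $\rho$.

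\emph{Step 4: the roots.} Differentiating \eqref{duality} in $s$ and $t$ at zero gives
\begin{equation}\label{cov}
{\rm Cov}\big(\ln Q(z),\ln Q(w)\big)=\E\Big|\sum_j\ln(1-\sqrt\rho\,u_j)\Big|^2=F_N(\rho).
\end{equation}
Let $\sigma$ be the uniform probability measure on the sphere. For smooth $f$,
\[
\int\ln Q\;\nabla^2f\,\dd\sigma=\sum_if({\bf n}_i)-N\int f\,\dd\sigma .
\]
On functions of $\rho$ the spherical Laplacian is $\mathcal D$. Test functions with disjoint supports now give \eqref{finite} off the diagonal. The roots are almost surely distinct, so the diagonal carries no mass.

For the energy, write $F_N=\E\sum_{i,j}{\rm Li}_2(\rho u_i\bar u_j)$ and note that
\[
\mathcal D\,{\rm Li}_2(\rho u)=\ln(1-\rho u)+\frac{(1-\rho)u}{1-\rho u}.
\]
Each term with $i=j$ contributes $-1$ to $\mathcal D^2F_N$. For $|u|=1$, $u\neq1$, two integrations by parts give $\int_0^1\ln(1-\rho)\,\mathcal D^2{\rm Li}_2(\rho u)\,\dd\rho=\ln(1-u)$. Fubini's theorem applies because $|\mathcal D^2{\rm Li}_2(\rho u)|\le C/|1-\rho u|$. Since $\rho$ is uniform on $[0,1]$ under $\sigma\otimes\sigma$,
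\[
\E\sum_{i\ne j}\ln\frac{|{\bf n}_i-{\bf n}_j|^2}4=-N(N-1)+\E\sum_{i\ne j}\ln|u_i-u_j| .
\]
The last term is the $k$-derivative of the logarithm of Dyson's integral $\Gamma(kN+1)/\Gamma(k+1)^N$. This gives \eqref{energy}.
\end{proof}

\medskip
To pass to large $N$, we need some properties of the CS ground state. Most are familiar, but we need them for all real $\beta$.

\begin{lemma}\label{cs}
(a) The measures $h_N\,\dd\theta$ converge vaguely to a measure $h_\beta\,\dd\theta$. We have $h_\beta\le A_\beta|\theta|^\beta$, and the integrals of $h_\beta$ over unit intervals are bounded. If $\beta\le1$, then $h_\beta=A_\beta|\theta|^\beta(1+O(|\theta|^{2\beta}))$ near zero. If $\beta>1$, then
\begin{equation}\label{sumrule}
\int\frac{h_\beta(\theta)}{\theta^2}\,\frac{\dd\theta}{2\pi}=\frac\beta{12(\beta-1)} .
\end{equation}
(b) The measures $K_N$ converge vaguely to a measure $K_\beta$, with $K_\beta([0,u])\le Cu$ and
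\begin{equation}\label{laplace}
\hat K(x):=\int_0^\infty e^{-xu}K_\beta(\dd u)=\frac1x-\frac12+\int\frac{x\,h_\beta(\theta)}{x^2+\theta^2}\,\frac{\dd\theta}{2\pi}.
\end{equation}
Near zero, $K_\beta$ has the density
\begin{equation}\label{smallu}
\frac uk+\frac{k-1}{k^2}\,u^2+O(u^3).
\end{equation}
(c) If $N(1-\rho)\to x$, then $F_N(1)-F_N(\rho)\to V(x):=\int_0^\infty(1-e^{-xu})\,u^{-2}K_\beta(\dd u)$.
\end{lemma}

\begin{proof}
(a) Put $\gamma_j=\Gamma(kj+1)$. With respect to $\prod\dd\theta_a/2\pi$, the $n$-point function of the circular ensemble is
\[
\frac{N!}{(N-n)!}\,\frac{\gamma_1^n\gamma_{N-n}}{\gamma_N}\prod_{a<b}|u_a-u_b|^\beta\;\E\prod_{a=1}^n|\chi(u_a)|^\beta .
\]
Here $\chi$ is the characteristic polynomial of the ensemble of size $N-n$. By H\"older's inequality and the Morris integral, the last factor is at most
\[
\E|\chi(1)|^{n\beta}\sim(kN)^{kn^2}\prod_{j=0}^{n-1}\frac{\gamma_j}{\gamma_{j+n}} .
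\]
So the correlation functions of the points $N\theta_j$ are locally bounded, uniformly in $N$, and $h_N\le(A_\beta+o(1))|\theta|^\beta$. These points converge in law to ${\rm Sine}_\beta$ \cite{ks}. By uniform integrability, $h_N\,\dd\theta$ converges. Rotation invariance and the Cauchy--Schwarz inequality bound its mass on unit intervals, uniformly in $N$.

Let $\beta\le1$ and $|\theta|\le1$. By Cauchy's estimate and subharmonicity,
\[
\big(|\chi(1)|^\beta-|\chi(e^{i\theta/N})|^\beta\big)^2\le|\chi(1)-\chi(e^{i\theta/N})|^{2\beta}\le C|\theta|^{2\beta}N^2\!\int_{|w-1|<4/N}\!|\chi(w)|^{2\beta}\,\dd^2w .
\]
The function $\E|\chi(w)|^{2\beta}$ is radial and subharmonic, and $|\chi(w)|=|w|^{N-2}|\chi(1/\bar w)|$. So on this disc it is at most $C\,\E|\chi(1)|^{2\beta}$. Expanding the square shows that, for $n=2$, the H\"older bound is attained up to a factor $1-O(|\theta|^{2\beta})$.

Let $\beta>1$. Then the Laplacian of the joint density is integrable, with integral zero. With $\theta_{ij}=\theta_i-\theta_j$, this says
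\[
\beta\,\E\sum_i\Big(\sum_{j\ne i}\cot\frac{\theta_{ij}}2\Big)^2=\E\sum_{i\ne j}\csc^2\frac{\theta_{ij}}2 .
\]
By the addition formula for the cotangent, the sum on the left equals the sum on the right minus $N(N^2-1)/3$. Therefore
\[
\int\frac{h_N(\theta)}{4N^2\sin^2(\theta/2N)}\,\frac{\dd\theta}{2\pi}=\frac\beta{12(\beta-1)}\,(1-N^{-2}).
\]
The bounds on $h_N$ allow us to pass to the limit, which gives \eqref{sumrule}.

(b) The kernel $N^{-1}\big(\frac12+\sum_{n\ge1}e^{-xn/N}\cos(n\theta/N)\big)$ tends to $x/(x^2+\theta^2)$. For $|\theta|\le\pi N$ and $x\le N$ it is at most a constant times this limit. So by (a), the Laplace transform of $K_N$ tends to the right side of \eqref{laplace}, and it is at most $C/x$ for $x\le1$. This gives the convergence, and $K_N([0,u])\le Cu$ for $u\ge1$.

Expanding a power sum in Jack polynomials shows that $\E|\sum u_j^n|^2$ is $n/k$ times a convex combination of the numbers $[kN]_\lambda/[\kappa]_\lambda$ with $|\lambda|=n$ \cite{jm}. For $n/N$ small, each of the $n$ factors in such a ratio is $1+(k-1)/(kN)+O(n/N^2)$. Thus
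\[
\E\Big|\sum_ju_j^n\Big|^2=\frac nk\Big(1+\frac{k-1}k\,\frac nN+O(n^2/N^2)\Big),
\]
which gives \eqref{smallu}.

(c) We have $F_N(1)-F_N(\rho)=\int(1-\rho^{Nu})u^{-2}K_N(\dd u)$. The integrand is at most $C\min(u^{-1},u^{-2})$. The two estimates in the proof of (b) make small and large $u$ uniformly negligible.
\end{proof}

\medskip
It remains to transfer the result from the sphere to an arbitrary bulk point of the plane. We treat both ensembles with one recursion, as in \cite{kv}. Regard the $H_N$ as corners of one infinite matrix $H$. For the spherical ensemble of size $\nu$, put $B=B_\nu$, $\epsilon=(k\nu)^{-1/2}$ and $\alpha_n=\epsilon b_n$. For the planar ensemble, put $\nu=\infty$, $\epsilon=0$ and $\alpha_n=1$. Let $\phi_1=1$ and
\[
c_n\phi_{n+1}(z)=\alpha_nz\,\phi_n(z)-\sum_{j\le n}H_{nj}\phi_j(z)+\epsilon z\sum_{j<n}B_{nj}\phi_j(z).
\]
Then $c_1\cdots c_n\phi_{n+1}(z)$ equals $\det(z-H_n)$ in the planar case. In the spherical case it equals $P(\epsilon z)$ for $n=\nu$. Define
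\[
M_n(z)=\sum_{j\le n}|\phi_j(z)|^2,\qquad
T_n(z,w)=\frac{\sum_{j\le n}\phi_j(z)\overline{\phi_j(w)}}{\sqrt{M_n(z)M_n(w)}},\qquad
\ell_n=\ln\frac{M_n(z)}{M_n(w)},
\]
and put $x_n=\phi_{n+1}/\sqrt{M_n}$, $y_n=\phi_n/\sqrt{M_n}$ and $\omega_n=c_nx_n$. The recursion becomes
\begin{equation}\label{rec}
\omega_n=\alpha_nz\,y_n+\xi_n+\epsilon z\,\xi_n',\qquad y_{n+1}=\frac{x_n}{\sqrt{1+|x_n|^2}} .
\end{equation}
Let $\mathcal G_n$ be the $\sigma$-field generated by the first $n-1$ rows. Given $\mathcal G_n$, the variables $c_n,\alpha_n,\xi_n,\xi_n'$ are independent. The field $\xi_n$ is centred Gaussian with covariance $T_n$, and $\xi_n'$ is centred Gaussian with variance at most one.

\begin{lemma}\label{freeze}
Fix $0<\eta<1$ and $R$. Let $m$ be large, $\nu\ge m^2$, $|z|^2,|w|^2\le\eta km$ and $|z-w|\le R$. Then, uniformly for finite $n$ with $m\le n\le\nu$,
\[
\|y_n\|_{L^8}+\|x_n\|_{L^8}\le Cn^{-1/2},\qquad
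\|\ell_n-\ell_m\|_{L^2}+\|T_n-T_m\|_{L^2}\le Cm^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $\|c_n^{-1}\|_{L^8}\sim(kn)^{-1/2}$ and $\|\alpha_n\|_{L^8}\le1+o(1)$. So for $n\ge\sqrt\eta\,m$, equation \eqref{rec} gives $\|x_n\|_{L^8}\le\eta'\|y_n\|_{L^8}+Cn^{-1/2}$ with some $\eta'<1$. Also $|y_{n+1}|\le\min(1,|x_n|)$. Iterating gives the first bound for all $n\ge m-1$.

From now on, error terms are measured in $L^2$. Put $v=z\bar w$ and $\Pi_j=x_j(z)\overline{x_j(w)}$. For $m\le j\le\nu$ we have
\[
\E c_j^{-2}=\frac1{kj-1},\qquad \E\alpha_j^2=1+O(j/\nu),\qquad \epsilon^2|v|\le\frac m\nu\le j^{-1/2},
\]
and $y_j(z)\overline{y_j(w)}=\Pi_{j-1}+O(j^{-2})$. Hence
\[
\Pi_j=d_j+\frac{v\,\Pi_{j-1}+T_j}{kj}+O(j^{-3/2}),
\]
where $d_j=\Pi_j-\E[\Pi_j|\mathcal G_j]=O(1/j)$. Since $|kj-v|\ge(1-\eta)kj$, this can be rearranged as
\[
\Pi_j-\frac{T_j}{kj-v}=\frac{kj}{kj-v}\,d_j+\frac v{kj-v}\,(\Pi_{j-1}-\Pi_j)+O(j^{-3/2}).
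\]
Let $U_j$ be $\mathcal G_j$-measurable, with $|U_j|\le1$ and $\|U_{j+1}-U_j\|_{L^4}\le C/j$. Multiply by $U_j$ and sum. The first term on the right gives a martingale of size $O(m^{-1/2})$. The second gives $O(1/m)$ after summation by parts, because $\|\Pi_j\|_{L^4}\le C/j$. Thus
\begin{equation}\label{avg}
\sum_{j=m}^{n-1}U_j\Big(x_j(z)\overline{x_j(w)}-\frac{T_j(z,w)}{kj-z\bar w}\Big)=O(m^{-1/2}).
\end{equation}
The same holds for the pairs $(z,z)$ and $(w,w)$.

From the definitions,
\begin{align*}
\ell_{j+1}-\ell_j&=|x_j(z)|^2-|x_j(w)|^2+O(j^{-2}),\\
T_{j+1}-T_j&=\Pi_j-\tfrac12T_j\big(|x_j(z)|^2+|x_j(w)|^2\big)+O(j^{-2}).
\end{align*}
Also $|T_{j+1}-T_j|\le|x_j(z)|^2+|x_j(w)|^2$, so \eqref{avg} applies with $U_j=1$ and with $U_j=T_j(z,w)$. What remains is bounded by differences of $(kj-v)^{-1}$ between $v=|z|^2$, $|w|^2$ and $z\bar w$. These are $O(\sqrt m/j^2)$, and their sum is $O(m^{-1/2})$.
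\end{proof}

\begin{proof}[Proof of Theorem~\ref{bulk}]
Put $X(z)=\ln|\det(z-H_N)|^2-|z|^2/k$. We first show that, uniformly for $z,w$ within a bounded distance of $z_*$,
\begin{equation}\label{incr}
\E[X(z)-X(w)]=o(1),\qquad \E[X(z)-X(w)]^2=2V(|z-w|^2/k)+o(1).
\end{equation}
Let $m=N-\lfloor\sqrt N\rfloor$. Lemma~\ref{freeze} applies after a slight increase of $\eta$. We have exactly
\[
X(z)-X(w)=\ell_N-\frac{|z|^2-|w|^2}k+\ln\frac{|\omega_N(z)|^2}{|\omega_N(w)|^2}.
\]

Regard $\omega_j$ and $\xi_j$ as vectors in $\mathbb C^2$, given by their values at $z$ and $w$. Let $\mathsf T_j$ be the conditional covariance matrix of $\xi_j$. By polar decomposition, $\xi_j=\mathsf T_j^{1/2}\mathsf g_j$, where $\mathsf g_j$ is a standard Gaussian vector which is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. In operator norm, $\|\mathsf T_j^{1/2}-\mathsf T_m^{1/2}\|\le\|\mathsf T_j-\mathsf T_m\|^{1/2}$.

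Put $p=z_*/\sqrt{kN}$, so that $|p|^2\le\eta$. By \eqref{rec} and Lemma~\ref{freeze},
\[
\omega_j=p\,\omega_{j-1}+\mathsf T_m^{1/2}\mathsf g_j+o(1)
\]
in $L^1$, uniformly for $m<j\le N$. Iterating gives $\omega_N=a_N\mathsf T_m^{1/2}\mathsf g+o(1)$. Here $a_N\in[1,(1-\eta)^{-1/2}]$ is deterministic, and $\mathsf g$ is a standard Gaussian vector independent of $\mathcal G_m$.

Each coordinate of $\omega_N$ has a bounded density and a bounded second moment, and each coordinate of $\mathsf T_m^{1/2}\mathsf g$ is standard Gaussian. The logarithms of their moduli are therefore bounded in $L^4$, and the approximation passes to these logarithms in $L^2$. So in $L^2$,
\begin{equation}\label{proxy}
X(z)-X(w)=\ell_m-\frac{|z|^2-|w|^2}k+\ln\frac{|(\mathsf T_m^{1/2}\mathsf g)_1|^2}{|(\mathsf T_m^{1/2}\mathsf g)_2|^2}+o(1).
\end{equation}

Now build the spherical ensemble of size $\nu$ from the same $H$, and let $\nu\to\infty$ with $m,z,w$ fixed. Its $\ell_m$ and $\mathsf T_m$ tend in probability to the planar ones. They also converge in $L^2$, because $\ln M_m=\sum_{j<m}\ln(1+|\omega_j|^2/c_j^2)$ is bounded in $L^4$. Moreover $\omega_\nu-\xi_\nu\to0$ in $L^2$, and $\nu\ln(1+\epsilon^2|z|^2)\to|z|^2/k$. Choose $\nu=\nu(N)$ large enough. Then Lemma~\ref{freeze} shows that $\ln Q(\epsilon z)-\ln Q(\epsilon w)$ also has the form \eqref{proxy}, with another standard Gaussian vector independent of the first $m-1$ rows.

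This spherical increment has mean zero by rotation invariance. By \eqref{cov}, its variance is $2F_\nu(1)-2F_\nu(\rho)$, where $\nu(1-\rho)\to|z-w|^2/k$. Lemma~\ref{cs}(c) now gives \eqref{incr}.

For smooth compactly supported $f$,
\[
\sum_if(\zeta_i)-\frac1\pi\int f=\frac1{4\pi}\int\nabla^2f(\zeta)\,X(z_*+\sqrt k\,\zeta)\,\dd^2\zeta .
\]
Since $\int\nabla^2f=0$, only increments of $X$ enter. By \eqref{incr}, the mean density tends to $1/\pi$. Likewise, the positive measures $\E\sum_{i,j}\delta_{(\zeta_i,\zeta_j)}$ converge vaguely to a translation invariant measure whose kernel, as a distribution, is
\begin{equation}\label{kernel}
\frac1{\pi^2}-\frac1{16\pi^2}\nabla^4V(|\zeta|^2).
\end{equation}

On functions of $x=|\zeta|^2$ we have $\nabla^2=4\partial_xx\partial_x$ and $(\partial_xx\partial_x)^2=\partial_x^2x^2\partial_x^2$. Also $V''=-\hat K$. So away from the origin, \eqref{kernel} is $\pi^{-2}$ times the right side of \eqref{main2}. By \eqref{laplace}, this agrees with \eqref{main}.

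By the divergence theorem, the second term of \eqref{kernel} has mass $\pi^{-1}\partial_x(x^2\hat K)$ in the disc $|\zeta|^2<x$. By \eqref{laplace}, this tends to $1/\pi$ as $x\to0$. The atom at the origin is therefore exactly the contribution of the terms $i=j$, and removing them completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{asym}]
Differentiating under the integral in \eqref{main} gives, with $x=r^2$,
\[
g_\beta(r)=\int\frac{2x\theta^2(3\theta^2-x^2)}{(x^2+\theta^2)^3}\,h_\beta(\theta)\,\frac{\dd\theta}{2\pi}.
\]
The kernel is bounded in modulus by $6x/(x^2+\theta^2)$, and equals $6x/\theta^2+O(x^3/\theta^4)$ for $|\theta|\ge x$. We apply Lemma~\ref{cs}(a) in each of the three cases.

For $\beta>1$, dominated convergence and \eqref{sumrule} give $g_\beta/x\to\beta/(2(\beta-1))$. For $\beta=1$ we have $A_1=\pi/12$. The range $x<|\theta|<1$ then contributes $\frac x2\ln\frac1x+O(x)$, and the rest contributes $O(x)$. For $\beta<1$, rescale $\theta$ by $x$. Dominated convergence allows us to replace $h_\beta$ by $A_\beta|\theta|^\beta$, and
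\[
\int\frac{x^3|\theta|^\beta}{x^2+\theta^2}\,\frac{\dd\theta}{2\pi}=\frac{x^{\beta+2}}{2\cos(\pi\beta/2)} .
\]
This proves \eqref{short}.

By \eqref{main2}, $g_\beta-1=\int(2-4xu+x^2u^2)e^{-xu}K_\beta(\dd u)$. As $x\to\infty$, values of $u$ bounded away from zero contribute an exponentially small amount. The three terms of \eqref{smallu} contribute $0$, $4(k-1)/(k^2x^3)$ and $O(x^{-4})$. This is the tail in \eqref{long}. In particular $g_\beta-1$ is integrable over the plane, and $S_\beta$ is bounded.

The Fourier transform of the second term of \eqref{kernel} is $S_\beta/\pi$, and that of $e^{-u|\zeta|^2}$ is $(\pi/u)e^{-q^2/4u}$. Inserting the definition of $V$ gives \eqref{sq}. Inserting \eqref{smallu} into \eqref{sq} gives the expansion at small $q$.

Finally, with $J_1$ the Bessel function, Parseval's identity gives
\[
\Sigma_\beta^2(R)=2R^2\int_0^\infty S_\beta(q)\,J_1(qR)^2\,\frac{\dd q}q\sim\frac{2R}\pi\int_0^\infty\frac{S_\beta(q)}{q^2}\,\dd q .
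\]
The last step uses the bound $J_1(y)^2\le C/y$, the large-argument form of $J_1$ and the Riemann--Lebesgue lemma. Substituting \eqref{sq} and integrating over $q$ completes \eqref{long}.
\end{proof}

\medskip
The reason why a one-dimensional gas controls a two-dimensional one can be read from \eqref{binom} and \eqref{norm}. The excited states of the CS model are orthogonal both on the circle and for the complex eigenvalues. Up to a sign and an overall constant, their norms are the same function of one parameter, taken at $\kappa$ in the first case and at $-d$ in the second. The reflection $\rho\to1-\rho$ in \eqref{hyp} exchanges these two values.

The formulas can be checked in known cases. For $K_2=\min(u,1)\,\dd u$, equation \eqref{main2} gives Ginibre's $1-e^{-r^2}$. Inserting the Poisson value $h=1$ in \eqref{main} gives $g=1$. Inserting the rigid lattice $2\pi\mathbb Z$, which corresponds to $\beta=\infty$, gives $\partial_x^2[\frac12x^2\coth\frac x2]$. This is Hannay's pair correlation for the zeros of the Gaussian entire function, and \eqref{long} then gives their known variance $\zeta(3/2)R/(4\sqrt\pi)$ \cite{han}. Similarly, \eqref{energy} agrees with the known energies at $\beta=2$ and $\beta=\infty$ \cite{en}.

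To summarize, for every $\beta>0$ the bulk pair correlation of the planar ensemble is determined by the ground state of the one-dimensional CS model. Every formula for the CS form factor, such as the classical ones at $\beta=1,4$ or Ha's integrals at rational $\beta$ \cite{ha}, becomes a formula for complex eigenvalues. The law $g_\beta\propto r^2$, which underlies cubic level repulsion \cite{gh}, holds exactly when $\beta>1$. Its constant is fixed by the mean inverse-square interaction \eqref{sumrule} of the CS particles. We have not computed the higher correlation functions, nor the local correlations at $\tau\ne0$, and we make no claim about the general variance profiles considered in \cite{ps}. It would be interesting to know whether the weakly non-Hermitian regime of \eqref{evol} is governed in a similar way by time-dependent CS correlations.

\begin{thebibliography}{99}
\bibitem{gh} R. Grobe and F. Haake, Phys. Rev. Lett. {\bf 62}, 2893 (1989).
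\bibitem{hkku} R. Hamazaki, K. Kawabata, N. Kura and M. Ueda, Phys. Rev. Research {\bf 2}, 023286 (2020).
\bibitem{gin} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965).
\bibitem{suth} B. Sutherland, Phys. Rev. A {\bf 4}, 2019 (1971).
\bibitem{de} I. Dumitriu and A. Edelman, J. Math. Phys. {\bf 43}, 5830 (2002).
\bibitem{ps} P. Shukla, \emph{Non-Hermiticity and Universality}, arXiv preprint (2001); see also Phys. Rev. Lett. {\bf 87}, 194102 (2001). Equation numbers refer to the preprint.
\bibitem{xcr} Z. Xiao, Z. Chen and S. Ryu, \emph{Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states}, arXiv:2609.00164.
\bibitem{fyo} Y. V. Fyodorov, \emph{Microscopic parametric correlations and spectral rigidity in the non-Hermitian threefold way}, arXiv:2609.13434.
\bibitem{mt} F. Mezzadri and H. Taylor, \emph{A matrix model of a non-Hermitian $\beta$-ensemble}, arXiv preprint (2023); P. P\"a{\ss}ler, \emph{Non-Hermitian random matrices: study of beta-ensembles and symmetry classes}, arXiv:2611.40872.
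\bibitem{kv} M. Krishnapur and B. Vir\'ag, \emph{The Ginibre ensemble and Gaussian analytic functions}, arXiv:1112.2457.
\bibitem{kri} M. Krishnapur, Ann. Probab. {\bf 37}, 314 (2009).
\bibitem{poly} A. P. Polychronakos, JHEP {\bf 04}, 011 (2001); S. Hellerman and M. Van Raamsdonk, JHEP {\bf 10}, 039 (2001).
\bibitem{eg} P. Etingof and V. Ginzburg, Invent. Math. {\bf 147}, 243 (2002).
\bibitem{fk} Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. {\bf 273}, 561 (2007); A. Dea\~no and N. Simm, Int. Math. Res. Not. {\bf 2022}, 210.
\bibitem{dys} F. J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).
\bibitem{heck} G. J. Heckman, in \emph{Harmonic Analysis on Reductive Groups}, Progr. Math. {\bf 101} (Birkh\"auser, 1991), p.~181.
\bibitem{jack} P. J. Forrester, \emph{Log-Gases and Random Matrices} (Princeton, 2010), Chaps.~4, 12 and 13; J. Kaneko, SIAM J. Math. Anal. {\bf 24}, 1086 (1993); T. H. Baker and P. J. Forrester, Commun. Math. Phys. {\bf 188}, 175 (1997).
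\bibitem{ks} R. Killip and M. Stoiciu, Duke Math. J. {\bf 146}, 361 (2009); B. Valk\'o and B. Vir\'ag, Invent. Math. {\bf 177}, 463 (2009); F. Nakano, J. Stat. Phys. {\bf 156}, 66 (2014).
\bibitem{jm} T. Jiang and S. Matsumoto, Ann. Probab. {\bf 43}, 3279 (2015).
\bibitem{han} J. H. Hannay, J. Phys. A {\bf 29}, L101 (1996); P. J. Forrester and G. Honner, J. Phys. A {\bf 32}, 2961 (1999).
\bibitem{en} K. Alishahi and M. Zamani, Electron. J. Probab. {\bf 20}, no.~23 (2015); D. Armentano, C. Beltr\'an and M. Shub, Trans. Amer. Math. Soc. {\bf 363}, 2955 (2011).
\bibitem{ha} Z. N. C. Ha, Phys. Rev. Lett. {\bf 73}, 1574 (1994).
\end{thebibliography}

\end{document}
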